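# Convergence and limit sets in multi-dimensional annealing problems

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

In [5], Chan extended the one-dimensional work of Chan and Williams [6] to an $n$-dimensional diffusion, which we write as

$$dY_t=-F(t,Y_t)\,dt+\sigma(t)\,dW_t. \tag{1·1}$$

He assumed that $\|\sigma(t)\|$ decreases to $0$, that the angle between $F(t,y)$ and $y$ is uniformly acute, and that $|F(t,y)|$ dominates an increasing function of $|y|$. He proved that $Y_t\to0$ a.s. if and only if $\|\sigma(t)\|^2\log t\to0$.

This paper answers two questions about (1·1), for schedules $\sigma$ which need not be monotone, isotropic or non-degenerate. How weak may the drift be at infinity before the criterion for convergence breaks down? And when $Y$ does not converge, what exactly is its set of limit points?

Throughout, $W$ is a $d$-dimensional Brownian motion, $F$ is a Borel function, and $\sigma$ is a deterministic, locally square-integrable function with values in the $n\times d$ matrices. We use the Hilbert–Schmidt norm $\|\cdot\|$. The process $Y$ is any solution with a deterministic starting point, defined up to its explosion time; uniqueness is not assumed. Put

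$$\theta_k:=\int_k^{k+1}\|\sigma(t)\|^2dt,\qquad c^*:=\inf\Big\{c>0:\sum_k e^{-c/\theta_k}<\infty\Big\}\in[0,\infty], \tag{1·2}$$

where $e^{-c/0}:=0$. If $\|\sigma\|$ is non-increasing, then (Lemma 1)

$$c^*=\limsup_{t\to\infty}\|\sigma(t)\|^2\log t. \tag{1·3}$$

The strongest extension of Chan's theorem known to us is that of Appleby, Cheng and Rodkina [2]. They take $\sigma$ continuous, and $F$ continuous and independent of $t$, with $y\cdot F(y)>0$ for $y\neq0$. In our notation they prove the following.

* If $\liminf_{|y|\to\infty}y\cdot F(y)>0$, then $Y_t\to0$ a.s. if and only if $c^*=0$. They ask whether a hypothesis of this kind at infinity is really needed. For $n=1$ it is not [1].
* If $y\cdot F(y)/|y|\to\infty$ and $0<c^*<\infty$, then $\limsup|Y_t|$ lies between two positive constants. Its value is not determined.

Related criteria for bounded oscillation in one dimension were given by Rajeev [13].

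For the first question we use two conditions:

(i) $\inf\{y\cdot F(t,y):t\geqslant0,\ a\leqslant|y|\leqslant b\}>0$ whenever $0<a\leqslant b<\infty$;

(ii) $F$ is bounded on $[t_0,\infty)\times\{|y|\leqslant R\}$ for some $t_0$ and some $R>0$.

The strength of the drift at infinity is measured by

$$g(r):=\inf\{y\cdot F(t,y):t\geqslant0,\ 1\leqslant|y|\leqslant r\},\qquad\lambda:=\limsup_{r\to\infty}\,g(r)\log r. \tag{1·4}$$

In the convergence theorems of [5] and [2], $g$ is bounded away from zero, so that $\lambda=\infty$. (We read Chan's angle condition as uniform in time, as his proof does.)

THEOREM 1. *Assume* (i), (ii) *and $\lambda>0$. Then $Y_t\to0$ a.s. if and only if $c^*=0$. If $c^*>0$, then $\mathbb P(Y_t\to0)=0$.*

THEOREM 2. (a) *If* (i) *holds and $c^*<4\lambda$, then $\liminf|Y_t|\leqslant1$ a.s.*

(b) *Let $n\geqslant2$. Let $g$ be any positive, non-increasing, locally Lipschitz function on $[1,\infty)$ with $\lambda:=\limsup g(r)\log r<\infty$. There exist a locally Lipschitz drift $F(y)$ satisfying* (i)*, with $y\cdot F(y)=g(|y|)$ for $|y|\geqslant1$, and a schedule with $d=1$, $\|\sigma(t)\|\downarrow0$ and $c^*=4\lambda$, such that $\mathbb P(|Y_t|\to\infty)>0$ for a suitable starting point.*

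The case $\lambda=0$ of (b) shows that, for every $n\geqslant2$, $\lambda>0$ is exactly the condition on $g$ under which the criterion holds for all drifts and schedules.

The scale $1/\log r$ was found by Fournier, Monmarché and Tardif [8] in a study of convergence in probability. They treat gradient drifts with isotropic noise and a logarithmic schedule, by comparison with Bessel processes. In that special case their threshold has $(n-2)c^*/n$ in place of $c^*$.

For the second question we replace (i) and (ii) by the following conditions, which do not restrict the drift at infinity:

(iii) $F(t,\cdot)\to F_0$ locally uniformly as $t\to\infty$, where $F_0$ is locally Lipschitz and $0$ is an asymptotically stable equilibrium of $\dot y=-F_0(y)$;

(iv) for some inner product on $\mathbb R^n$, $\langle y-y',F_0(y)-F_0(y')\rangle\geqslant0$ for all $y,y'$ near $0$.

These are not implied by the hypotheses of [5] or [2]. Condition (iv) holds if $F_0=\nabla U$ with $U$ convex near $0$. By Lyapunov's theorem, it also holds if $F_0$ is $C^1$ near $0$ and the eigenvalues of $DF_0(0)$ have positive real parts. We write $\pi_t$ for the flow of $-F_0$, and $\mathscr B$ for the basin of attraction of $0$, which is open.

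A *control* is a function $u\in L^2([k,k+T];\mathbb R^d)$, where $k\geqslant 0$ and $T\geqslant1$ are integers. Its *energy* is $\mathscr E(u):=\frac12\int|u|^2$, and its *path* is the maximal solution of

$$\dot\psi=-F_0(\psi)+\sigma(t)u(t) \tag{1·5}$$

with $\psi(k)=0$. For $G\subset\mathbb R^n$, let $V_k^T(G)\in[0,\infty]$ be the infimum of the energies of the controls on $[k,k+T]$ whose paths meet $G$. Call $G$ *accessible* if

$$\sum_k\exp\{-V_k^T(G)\}=\infty\quad\text{for some }T, \tag{1·6}$$

and define

$$K:=\{x:\text{every neighbourhood of }x\text{ is accessible}\}.$$

This is a closed, non-random set containing $0$, and it depends only on $F_0$ and $\sigma$.

Let $\Lambda$ be the set of limit points of $Y_t$ as $t\to\infty$, taken to be empty if $Y$ explodes. We say that $Y$ is *trapped* if it lies in some compact subset of $\mathscr B$ for all large $t$.

THEOREM 3. *Assume* (iii) *and* (iv).

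(a) *Almost surely, if $Y$ is trapped then $\Lambda=K$. In particular, trapping has probability zero unless $K$ is a compact subset of $\mathscr B$.*

(b) *Suppose that $K$ is a compact subset of $\mathscr B$. Then, almost surely, $Y$ is trapped whenever $\Lambda\cap\mathscr B\ne\emptyset$. For solutions started at time $s$ in a fixed compact subset of $\mathscr B$, the probability of trapping tends to $1$ uniformly as $s\to\infty$.*

(c) *Suppose that* (i) *holds, and that either $\lambda=\infty$ or $c^*<4\lambda$. Then*

$$\limsup_{t\to\infty}|Y_t|=\sup\{|x|:x\in K\}\quad\text{a.s.},$$

*and $\Lambda=K$ a.s. if $K$ is bounded.*

Chan also conjectured that the critical constant for tunnelling out of a well is given by the depth of the well, whatever the form of the drift. If tunnelling is understood as failure to be trapped, Theorem 3 decides the matter for every schedule, under (iii) and (iv). Here are two cases in which $K$ is explicit.

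COROLLARY. *Assume* (iii) *and* (iv)*, and let $\sigma(t)=\epsilon(t)I$.*

(a) *Let $F_0=\nabla U$ with $U(0)=0$. Put $\mathscr W_h:=\{y\in\mathscr B:U(y)\leqslant h\}$, and define the depth by $\Delta:=\sup\{h:\mathscr W_h\text{ is compact}\}$. Let $\epsilon$ be positive and non-increasing, and put $\kappa:=\limsup\epsilon(t)^2\log t$. Then $K$ is a compact subset of $\mathscr B$ if and only if $\kappa<2\Delta$, and in that case $K=\mathscr W_{\kappa/2}$.*

(b) *Let $k_2<k_3<\cdots$ be positive integers with $k_{j+1}-k_j\to\infty$, let $\ell_j\in(0,1]$ tend to $0$, and let $0<\kappa<\infty$. Put $\epsilon(t)^2=\kappa/(\ell_j\log j)$ on $[k_j,k_j+\ell_j)$ and $\epsilon=0$ elsewhere. Then $K$ is a compact subset of $\mathscr B$ if and only if $\sqrt{2\kappa}<\operatorname{dist}(0,\mathbb R^n\setminus\mathscr B)$, and in that case*

$$K=\{\pi_t(y):|y|\leqslant\sqrt{2\kappa},\ t\geqslant0\}.$$

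The threshold in (a) is the one Chan predicted. It agrees with the classical theory (Hajek [11], Holley, Kusuoka and Stroock [12]), and we claim no novelty for it. Part (b) shows why a general formula is needed: for pulsed noise the threshold is set by the width of the well, and the depth plays no part.

Several ideas in the proofs are borrowed. The energy $\mathscr E$ is the action of Freidlin and Wentzell [9]. The comparison with the flow over bounded time intervals is as in Benaïm and Hirsch [3]. The joint use of Borell's inequality and the Cameron–Martin formula comes from work on laws of Strassen's type (see Goodman and Kuelbs [10]), and series tests for cluster sets are known for partial sums (see Einmahl and Kuelbs [7]).

## 2. *The basic machinery: Gaussian estimates*

Write $A(t):=\int_0^t\|\sigma(s)\|^2ds$.

LEMMA 1. (a) *If $c^*<\infty$, then $\theta_k\to0$ and $\limsup t^{-1}A(t)\log t\leqslant c^*$.*

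(b) *If $a_k\geqslant0$ is non-increasing, then $\inf\{c>0:\sum e^{-c/a_k}<\infty\}=\limsup a_k\log k$. In particular* (1·3) *holds for non-increasing $\|\sigma\|$.*

*Proof.* (a) Let $c^*<c<\beta$ and $J:=\sum e^{-c/\theta_k}$. Since $J<\infty$, we have $\theta_k\to0$. For $t>1$, each $k$ with $\theta_k>\beta/\log t$ contributes more than $t^{-c/\beta}$ to $J$, so there are at most $Jt^{c/\beta}$ such $k$. Hence

$$A(t)\leqslant\sum_{k\leqslant t}\theta_k\leqslant\frac{\beta(t+1)}{\log t}+Jt^{c/\beta}\max_k\theta_k.$$

Now let $t\to\infty$, and then $\beta\downarrow c^*$.

(b) If $a_k\log k\leqslant\beta<c$ for large $k$, the terms are eventually at most $k^{-c/\beta}$, and the series converges. Conversely, if it converges, its terms are eventually at most $1/k$ because they are non-increasing; so $a_k\log k\leqslant c$ eventually. For (1·3), use $\|\sigma(k+1)\|^2\leqslant\theta_k\leqslant\|\sigma(k)\|^2$. ∎

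We measure the distance between the noise and a control by

$$D_{s,T}(u):=\sup_{s\leqslant t\leqslant s+T}\Big|\int_s^t\sigma(v)\,dW_v-\int_s^t\sigma(v)u(v)\,dv\Big|.$$

We need two standard facts. Let $\mu$ be a centred Gaussian measure on a separable Banach space, let $\mathscr H$ be its Cameron–Martin space, and let $\mathscr H_1$ be the closed unit ball of $\mathscr H$, which is compact in the Banach space. Let $Q$ be a closed ball of the Banach space centred at $0$, and let $\Phi$ be the standard normal distribution function. Then, for $h\in\mathscr H$ and $\rho\geqslant0$,

$$\mu(Q+h)\geqslant\mu(Q)\exp\{-\tfrac12|h|_{\mathscr H}^2\},\qquad\mu(Q+\rho\mathscr H_1)\geqslant\Phi\big(\Phi^{-1}(\mu(Q))+\rho\big). \tag{2·1}$$

The first follows from the Cameron–Martin formula and Jensen's inequality. The second is Borell's inequality [4].

LEMMA 2. *Suppose that $\theta_k\to0$, and fix $T\in\mathbb N$ and $\delta>0$. For all large $k$, all controls $u$ on $[k,k+T]$ and all $v\in[0,\infty]$,*

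$$\mathbb P\{D_{k,T}(u)\leqslant\delta\}\geqslant\tfrac12e^{-\mathscr E(u)}, \tag{2·2}$$

$$\mathbb P\{D_{k,T}(u')>\delta\text{ for every }u'\text{ with }\mathscr E(u')<v\}\leqslant e^{-v}. \tag{2·3}$$

*Proof.* Let $\mu$ be the law of $\int_k^\cdot\sigma\,dW$ on $C([k,k+T];\mathbb R^n)$. Then $\mathscr H$ consists of the functions $h=\int_k^\cdot\sigma u$, and $\frac12|h|^2_{\mathscr H}$ is the least energy of a control representing $h$. Let $Q$ have radius $\delta$. By Doob's inequality,

$$\mu(Q)\geqslant1-\delta^{-2}(\theta_k+\dots+\theta_{k+T-1})\geqslant\tfrac12$$

for large $k$. The first inequality in (2·1) now gives (2·2). The second bounds the probability in (2·3) by $1-\Phi(\sqrt{2v'})\leqslant e^{-v'}$ for every $v'\in[0,v)$. ∎

Recall also that if $M$ is a real continuous local martingale with $\langle M\rangle_{k+1}-\langle M\rangle_k\leqslant a$, then

$$\mathbb P\Big\{\sup_{k\leqslant t\leqslant k+1}|M_t-M_k|>\delta\Big\}\leqslant2\exp\{-\delta^2/(2a)\}. \tag{2·4}$$

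In the next lemma it is essential that $m$ does not depend on $T$.

LEMMA 3. *Let $c^*<\infty$ and $\delta>0$. There is an integer $m$ such that, for each $T$, almost surely for all large $k$, fewer than $m$ of the indices $j\in[k,k+T)$ satisfy $D_{j,1}(0)>\delta$.*

*Proof.* Applying (2·4) to each coordinate gives

$$p_j:=\mathbb P\{D_{j,1}(0)>\delta\}\leqslant2n\exp\{-\delta^2/(2n\theta_j)\}.$$

Choose $m>2nc^*/\delta^2$, so that $\sum p_j^m<\infty$. By independence, the probability that at least $m$ indices in $[k,k+T)$ satisfy the inequality is at most $\binom Tm\sum_{j=k}^{k+T-1}p_j^m$. This is summable in $k$, and the Borel–Cantelli lemma applies. ∎

## 3. *Proof of the 'if' part of Theorem* 1

In this section we assume (i). Itô's formula gives

$$d|Y_t|^2=\{\|\sigma(t)\|^2-2Y_t\cdot F(t,Y_t)\}\,dt+2Y_t\cdot\sigma(t)\,dW_t. \tag{3·1}$$

Let $(\mathscr F_v)$ be the underlying filtration, and let $\tau:=\inf\{t\geqslant v:|Y_t|\geqslant R\}$. For $t\geqslant v$,

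$$\mathbb E\Big[|Y_{t\wedge\tau}|^2+2\int_v^{t\wedge\tau}Y_s\cdot F(s,Y_s)\,ds\ \Big|\ \mathscr F_v\Big]\leqslant|Y_v|^2+A(t). \tag{3·2}$$

The integrand is non-negative. Taking first $v=0$ and $R\to\infty$, we see that $Y$ does not explode, so (3·2) makes sense for every $v$.

We next prove Theorem 2(a). Suppose that $c^*<4\lambda$. Fix $s$, and let $\Gamma$ be the event that $|Y_t|\geqslant1$ for all $t\geqslant s$. Take $v\geqslant s$, $t>v\vee1$ and $R=\sqrt t$.

The variable inside the expectation in (3·2) is at least $t$ on $\{\tau\leqslant t\}$, and at least $2(t-v)g(\sqrt t)$ on $\Gamma\cap\{\tau>t\}$. Therefore

$$\mathbb P(\Gamma\mid\mathscr F_v)\leqslant\big(|Y_v|^2+A(t)\big)\Big\{\frac1t+\frac1{2(t-v)g(\sqrt t)}\Big\}.$$

Let $t\to\infty$ along a sequence on which $g(\sqrt t)\log t\to2\lambda$. By Lemma 1(a),

$$\mathbb P(\Gamma\mid\mathscr F_v)\leqslant c^*/(4\lambda)<1.$$

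As $v\to\infty$ the left side tends a.s. to $1_\Gamma$, so $\mathbb P(\Gamma)=0$. Since $s$ is arbitrary, Theorem 2(a) follows.

Now suppose that $c^*=0<\lambda$. It remains to show that $|Y_t|$ tends a.s. to $0$ or to $\infty$, since Theorem 2(a) excludes the second possibility. For continuous coefficients and autonomous drift this dichotomy is in [2, Theorem 5]. We give a direct proof under (i).

For $R\in\mathbb N$ put

$$M^R_t:=2\int_0^t1_{\{|Y_s|\leqslant R\}}\,Y_s\cdot\sigma(s)\,dW_s.$$

Its quadratic variation over $[k,k+1]$ is at most $4R^2\theta_k$. Since $c^*=0$, (2·4) and the Borel–Cantelli lemma show that, almost surely, the oscillation of every $M^R$ over $[k,k+1]$ tends to $0$. Fix a sample path with this property.

Let $0<a<b\leqslant R$, let $\alpha>0$ be the infimum in (i), and choose $0<\gamma\leqslant\alpha$ with $2\gamma<b^2-a^2$. For all large $s$ and all $t\geqslant s$,

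$$|M_t^R-M_s^R|+A(t)-A(s)\leqslant\gamma(t-s+2).$$

If also $a\leqslant|Y|\leqslant b$ throughout $[s,t]$, then (3·1) gives

$$|Y_t|^2-|Y_s|^2\leqslant2\gamma-\alpha(t-s).$$

So at late times $|Y|$ can neither cross $[a,b]$ upwards nor remain in it for ever. As $a$ and $b$ are arbitrary, $|Y_t|$ converges in $[0,\infty]$, and the limit is $0$ or $\infty$. ∎

## 4. *Proof of the 'only if' part of Theorem* 1

For autonomous drift this part, too, is in [2]. We need the following quantitative form.

LEMMA 4. *Suppose that $|F|\leqslant L$ on $[t_0,\infty)\times\{|y|\leqslant R\}$, and that with positive probability $|Y_t|\leqslant R$ for all large $t$. Then $c^*\leqslant mn(2R+L/m)^2$ for every $m\in\mathbb N$.*

*Proof.* Divide $[k,k+1]$ into $m$ equal intervals. Over one of them, some coordinate $\zeta_k$ of $\int\sigma\,dW$ has variance at least $\theta_k/(mn)$. The $\zeta_k$ are independent centred Gaussian variables.

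On the event in the statement, (1·1) gives $|\zeta_k|\leqslant x:=2R+L/m$ for all large $k$. The second Borel–Cantelli lemma therefore forces $\sum\mathbb P(|\zeta_k|>x)<\infty$. There is a constant $c_0>0$ with $1-\Phi(z)\geqslant c_0e^{-z^2}$ for all $z\geqslant0$, and hence $\sum\exp\{-mnx^2/\theta_k\}<\infty$. ∎

If (ii) holds and $\mathbb P(Y_t\to0)>0$, the lemma applies, with a single $L$, for all small $R$. Letting $R\downarrow0$ gives $c^*\leqslant nL^2/m$ for every $m$. Thus $c^*=0$. ∎

## 5. *Proof of Theorem* 2

Part (a) was proved in Section 3. For (b) we add to a radial drift a rotation which keeps $Y$ nearly perpendicular to the noise. The martingale in (3·1) then becomes negligible, while the term $\|\sigma\|^2dt$ continues to push $Y$ outwards.

Put $p(r):=g(r\vee1)/(r\vee1)^2$ and

$$F(y):=p(|y|)\,y+(y_1y_2,\,-y_1^2,\,0,\dots,0).$$

This is locally Lipschitz, and $y\cdot F(y)=p(|y|)|y|^2$, as required. Define

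$$\beta(t):=\{\log(t+3)\}^{-2},\qquad B(t):=1+\int_0^t\beta(s)\,ds,\qquad\epsilon(t)^2:=2g\big(\sqrt{B(t)}\big)+2\beta(t),$$

and let $\sigma(t):=(\epsilon(t),0,\dots,0)^T$. Then $\epsilon(t)\downarrow0$. Since $B(t)\sim t/(\log t)^2$, (1·3) gives $c^*=4\lambda$.

Start from $Y_0=(0,R,0,\dots,0)$ with $R>1$, and write $Y^{(i)}$ for the coordinates of $Y$. Let

$$\tau:=\inf\{t:|Y_t|^2\leqslant B(t)\},\qquad M_t:=2\int_0^t\epsilon(s)Y_s^{(1)}dW_s.$$

Up to time $\tau$ we have $g(|Y_t|)\leqslant g(\sqrt{B(t)})$, so (3·1) gives $|Y_t|^2\geqslant R^2+2(B(t)-1)+M_t$. Hence, on $\{\tau<\infty\}$,

$$-M_\tau\geqslant R^2-2+B(\tau). \tag{5·1}$$

On the same event, the equation for the second coordinate gives

$$\int_0^\tau(Y_s^{(1)})^2ds=Y^{(2)}_\tau-R+\int_0^\tau p(|Y_s|)Y_s^{(2)}ds\leqslant\sqrt{B(\tau)}+g(1)\int_0^\tau\frac{ds}{\sqrt{B(s)}}.$$

The right side is a deterministic continuous function of $\tau$ which is $O(\sqrt\tau\log\tau)=o(B(\tau))$ at infinity. Since $\epsilon$ is bounded, there is a constant $c_1$, independent of $R$, with

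$$\langle M\rangle_\tau\leqslant c_1+B(\tau). \tag{5·2}$$

By (5·1) and (5·2), $-M_\tau-\langle M\rangle_\tau\geqslant R^2-2-c_1$ on $\{\tau<\infty\}$. The maximal inequality for the positive supermartingale $\exp\{-2M-2\langle M\rangle\}$ now yields

$$\mathbb P(\tau<\infty)\leqslant\exp\{-2(R^2-2-c_1)\}.$$

This is less than $1$ for large $R$, and $|Y_t|\to\infty$ on $\{\tau=\infty\}$. ∎

The Lipschitz assumption on $g$ does not limit the sharpness of Theorem 1. Any positive non-increasing $g$ is dominated by $\int_{r-1}^rg(s\vee1)\,ds$, which is non-increasing and Lipschitz and has the same $\lambda$.

## 6. *Proof of Theorem* 3

Parts (a) and (b) are invariant under linear changes of coordinates. In proving them we may therefore suppose that (iv) holds for the usual inner product on the ball $\{|y|\leqslant2r_0\}$, where $0<r_0\leqslant1$. For a compact set $C$, we write $C_1$ for its closed $1$-neighbourhood.

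Since $V_k^T(G\cup G')=V_k^T(G)\wedge V_k^T(G')$, subsets and finite unions of inaccessible sets are inaccessible. Consequently

$$\text{every compact set disjoint from }K\text{ has an inaccessible neighbourhood.} \tag{6·1}$$

The constants in the next four lemmas do not depend on the solution $Y$ or on its starting time.

LEMMA 5. *Let $C$ be compact, $T\in\mathbb N$ and $\eta>0$. There exist $\delta>0$ and $s_0$ with the following property. Let $s\geqslant s_0$, and let $\psi$ solve* (1·5) *from time $s$, with $|\psi(s)-Y_s|\leqslant\delta$ and $D_{s,T}(u)\leqslant\delta$. If $t\leqslant s+T$ and one of $Y,\psi$ stays in $C$ during $[s,t]$, then both exist on $[s,t]$ and $|Y-\psi|\leqslant\eta$ there.*

*Proof.* We may take $\eta<1$. Let $L$ be a Lipschitz constant for $F_0$ on $C_1$, and put $\delta:=\eta e^{-LT}/3$. Choose $s_0$ so that $|F-F_0|\leqslant\delta/T$ on $[s_0,\infty)\times C_1$. As long as $|Y-\psi|\leqslant1$, both paths are in $C_1$, and

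$$|Y_v-\psi(v)|\leqslant3\delta+L\int_s^v|Y-\psi|.$$

Gronwall's inequality gives $|Y-\psi|\leqslant\eta<1$, so the bound persists up to time $t$. ∎

LEMMA 6. *Let $C\subset\mathscr B$ be compact and $r>0$. There exist $S\in\mathbb N$, $\delta>0$ and $s_0$ such that, if $s\geqslant s_0$, $Y_s\in C$ and $D_{s,S}(0)\leqslant\delta$, then $|Y|\leqslant r$ on $[s+S-1,s+S]$.*

*Proof.* An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. So we may choose $S$ with $|\pi_t(y)|\leqslant r/2$ for $y\in C$ and $t\geqslant S-1$. Apply Lemma 5, with $u=0$, $\psi(s)=Y_s$ and $\eta=r/2$, to the compact set $\{\pi_t(y):y\in C,\ 0\leqslant t\leqslant S\}$. ∎

LEMMA 7. *Let $c^*<\infty$, let $C\subset\mathscr B$ be compact, and let $r>0$. There is an integer $N=N(C,r)$ with the following property. For each $T$ there is an a.s. finite $k_0$, determined by $W$, such that if $k,l$ are integers with $k_0\leqslant k\leqslant l\leqslant k+T$ and $Y\in C$ on $[k,l]$, then $|Y|$ exceeds $r$ in at most $N$ of the intervals $[j,j+1]$, $k\leqslant j<l$.*

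*Proof.* Take $S,\delta,s_0$ from Lemma 6, and call $j$ *noisy* if $D_{j,1}(0)>\delta/S$. Lemma 3 provides $m$, independent of $T$, and $k_0\geqslant s_0$, such that $[k,k+T)$ contains fewer than $m$ noisy indices when $k\geqslant k_0$.

Suppose that $k+S-1\leqslant j<l$ and that none of $j-S+1,\dots,j$ is noisy. Then Lemma 6, with $s=j-S+1$, gives $|Y|\leqslant r$ on $[j,j+1]$. So $N=mS$ will do. ∎

The next lemma is the main step. Lemma 5 alone cannot prove it: an excursion from the ball of radius $r$ may last for a time $T$ which grows as $r\downarrow0$, and the error $re^{LT}$ need not be small. We use (iv) to confine the growth of errors to the times when $|Y|>r_0$. By Lemma 7, the total length of these times is bounded independently of $T$.

LEMMA 8. *Let $c^*<\infty$, and let $H\subset C\subset\mathscr B$ be compact sets with $H\cap K=\emptyset$. There exist $r>0$ and an a.s. finite $k_0$, determined by $W$, such that if $k\geqslant k_0$ is an integer, $|Y_k|\leqslant r$ and $Y\in C$ on $[k,t]$, then $Y_t\notin H$.*

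*Proof.* By (6·1) we can choose $0<\eta\leqslant r_0/2$ so that $G:=\{y:\operatorname{dist}(y,H)\leqslant2\eta\}$ is inaccessible. Let $L\geqslant1$ be a Lipschitz constant for $F_0$ on $C_1$. Define, in this order,

$$N_0:=N(C,r_0)+1,\qquad r:=\tfrac13\eta e^{-LN_0},\qquad T:=N(C,r)+1,\qquad\delta:=r/(2LT).$$

We have $\sum_k\exp\{-V_k^T(G)\}<\infty$. By (2·3) and the Borel–Cantelli lemma, there is an a.s. finite $k_0$ such that for each $k\geqslant k_0$ some control $u_k$, depending on the sample path, satisfies

$$\mathscr E(u_k)<V_k^T(G),\qquad D_{k,T}(u_k)\leqslant\delta. \tag{6·2}$$

Increase $k_0$ so that Lemma 7 applies, with this $T$, to both $r$ and $r_0$, and so that $|F-F_0|\leqslant\delta/T$ on $[k_0,\infty)\times C$. The rest of the argument is pathwise.

Suppose that $k\geqslant k_0$, $|Y_k|\leqslant r$, $Y\in C$ on $[k,t]$, and yet $Y_t\in H$. We may take $k$ to be the last integer not exceeding $t$ at which $|Y_k|\leqslant r$. Then $t<k+T$, for otherwise $|Y|$ would exceed $r$ at each of $k+1,\dots,k+T$, contrary to Lemma 7. By Lemma 7 again, the set

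$$I:=\{v\in[k,t]:|Y_v|>r_0\}$$

has Lebesgue measure at most $N_0$.

Let $\psi$ be the path of $u_k$. For $v\in[k,t]$ put

$$z(v):=\int_k^v\sigma\,dW-\int_k^v\sigma u_k\,ds-\int_k^v\{F(s,Y_s)-F_0(Y_s)\}\,ds,$$

so that $|z|\leqslant2\delta\leqslant\eta$. Set $X:=Y-z$ and $\xi:=X-\psi$. Then $|\xi(k)|\leqslant r$ and

$$\dot\xi=-\{F_0(X)-F_0(\psi)\}-\{F_0(Y)-F_0(X)\}.$$

As long as $|\xi|\leqslant\eta$, both $X$ and $\psi$ are within $2\eta\leqslant r_0$ of $Y$. They therefore lie in $C_1$, and at times outside $I$ they lie in the ball on which (iv) holds. Hence

$$\xi\cdot\dot\xi\leqslant L\,1_I\,|\xi|^2+2L\delta|\xi|,$$

and Gronwall's inequality gives

$$|\xi|\leqslant(r+2L\delta T)e^{LN_0}=\tfrac23\eta.$$

It follows that $\psi$ exists and $|\xi|\leqslant\eta$ on the whole of $[k,t]$. Thus $|\psi(t)-Y_t|\leqslant2\eta$, and so $\psi(t)\in G$. This contradicts the first inequality in (6·2). ∎

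*Proof of* (a). Let $C\subset\mathscr B$ be compact, and let $E$ be the event that $Y_t\in C$ for all large $t$. Trapping is a countable union of such events, so it suffices to prove that $\Lambda=K$ a.s. on $E$. We may suppose that $\mathbb P(E)>0$. Then (iii) and Lemma 4 give $c^*<\infty$, and so $\theta_k\to0$.

We first show that $\Lambda\subset K$. For $i\in\mathbb N$, apply Lemma 8 to $H:=\{y\in C:\operatorname{dist}(y,K)\geqslant1/i\}$, obtaining $r$. By Lemma 7 with $T=N(C,r)+1$, almost surely on $E$ we have $|Y_k|\leqslant r$ for infinitely many integers $k$. Hence $Y_t\notin H$ for all large $t$. Since $i$ is arbitrary and $K$ is closed, $\Lambda\subset K$.

For the reverse inclusion, let $x\in K$, and let $G$ be the ball of radius $\eta$ about $x$. Choose $T$ for which (1·6) holds. Whenever $V_k^T(G)<\infty$, choose a deterministic control $u_k$ whose path meets $G$ and whose energy is at most $V_k^T(G)+1$.

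Take $\delta$ from Lemma 5, applied to $C,T,\eta$. Then take $S$ and $\delta'$ from Lemma 6, applied to $C$ and $r=\delta$. For $k\geqslant S$ let

$$E_k:=\{D_{k-S,S}(0)\leqslant\delta'\}\cap\{D_{k,T}(u_k)\leqslant\delta\},$$

with $E_k:=\emptyset$ if $V_k^T(G)=\infty$. By (2·2) and independence, for large $k$,

$$\mathbb P(E_k)\geqslant\tfrac14\exp\{-V_k^T(G)-1\}.$$

So $\sum\mathbb P(E_k)$ diverges along some residue class modulo $S+T$. Within that class the events are independent, and therefore infinitely many of them occur a.s.

On $E\cap E_k$, with $k$ large, Lemma 6 gives $|Y_k|\leqslant\delta$. Lemma 5 then shows that $Y$ comes within $2\eta$ of $x$ during $[k,k+T]$. Let $\eta$ run through the positive rationals, and $x$ through a countable dense subset of $K$. Since $\Lambda$ is closed, $K\subset\Lambda$ a.s. on $E$. ∎

*Proof of* (b). We first check that $c^*<\infty$. Choose $R$ with $K\subset\{|y|<R\}$. By (6·1), the sphere $G:=\{|y|=R\}$ is inaccessible. Let $L$ bound $|F_0|$ on $\{|y|\leqslant R\}$.

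If $\theta_k>0$, some row $\sigma^i$ of $\sigma$ has $v_k:=\int_k^{k+1}|\sigma^i|^2\geqslant\theta_k/n$. Use the control $u:=(R+L)(\sigma^i)^T/v_k$ on $[k,k+1]$. Its path must meet $G$, for otherwise (1·5) would make the $i$th coordinate of $\psi(k+1)$ at least $R$. Thus

$$V_k^1(G)\leqslant n(R+L)^2/(2\theta_k),$$

and the inaccessibility of $G$ gives $c^*<\infty$.

Next choose $\eta>0$ with $C:=\{y:\operatorname{dist}(y,K)\leqslant\eta\}\subset\mathscr B$, and put $H:=\{y:\operatorname{dist}(y,K)=\eta\}$. Take $r$ and $k_0$ from Lemma 8; we may assume $r<\eta$. If $|Y_k|\leqslant r$ at some integer $k\geqslant k_0$, then $Y$ never afterwards reaches $H$, and so it is trapped in $C$.

Let $C'\subset\mathscr B$ be compact, and take $S,\delta,s_0$ from Lemma 6, applied to $C'$ and $r$. For $s\geqslant s_0$ let $\tau_s:=\inf\{t\geqslant s:Y_t\in C'\}$. If $\tau_s<\infty$ and $D_{\tau_s,S}(0)\leqslant\delta$, then $|Y_k|\leqslant r$ at some integer $k\geqslant s$. Doob's inequality, applied after the stopping time $\tau_s$, therefore gives

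$$\mathbb P(\tau_s<\infty,\ Y\text{ is not trapped})\leqslant\mathbb P(k_0>s)+\delta^{-2}(S+1)\sup_{j\geqslant s-1}\theta_j. \tag{6·3}$$

The right side does not depend on the solution, and it tends to $0$ as $s\to\infty$.

A solution started in $C'$ at time $s$ has $\tau_s=s$, so (6·3) proves the second assertion. For the first, take a sequence of compact sets $C'\subset\mathscr B$ whose interiors cover $\mathscr B$. If $\Lambda$ meets $\mathscr B$, then for one of these sets $\tau_s<\infty$ for every $s$, and we let $s\to\infty$ in (6·3). ∎

*Proof of* (c). We return to the original coordinates. By (i), $Y$ does not explode and $y\cdot F_0(y)>0$ for $y\ne0$. Hence $\mathscr B=\mathbb R^n$, and $Y$ is trapped exactly when it is bounded.

If $K$ is unbounded, (a) gives $\limsup|Y_t|=\infty$ a.s. If $K$ is bounded, then $c^*<\infty$ by the proof of (b), and so $c^*<4\lambda$ under either hypothesis. Theorem 2(a) shows that $\Lambda\neq\emptyset$ a.s. By (b) and (a), $Y$ is a.s. bounded with $\Lambda=K$. ∎

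## 7. *Proof of the Corollary*

(a) By Lemma 1(b), $\sum\exp\{-q/\epsilon(k)^2\}$ converges for $q>\kappa$ and diverges for $0<q<\kappa$. Note also that $U$ decreases strictly to $0$ along each orbit in $\mathscr B\setminus\{0\}$.

Let $x\in\mathscr B$ with $2U(x)<q<\kappa$. Consider the path which moves linearly from $0$ to $\pi_T(x)$ in unit time, and then follows the reversed flow to $x$. The reversed part contributes at most $2U(x)$ to $\frac12\int|\dot\psi+\nabla U(\psi)|^2$, and the contribution of the linear part tends to $0$ as $T\to\infty$. For a large fixed $T$ we thus have

$$V_k^{T+1}(\{x\})\leqslant q/\epsilon(k+T+1)^2,$$

and so $x\in K$. If $2U(x)=\kappa>0$, then $x=\lim_{t\downarrow0}\pi_t(x)$ is a limit of such points. Since also $0\in K$, in every case

$$\mathscr W_{\kappa/2}\subset K. \tag{7·1}$$

Suppose that $\kappa/2<h<\Delta$. A path from $0$ which leaves the compact set $\mathscr W_h$ must pass through a point where $U=h$. Since $\frac12|\dot\psi+\nabla U|^2\geqslant2\dot\psi\cdot\nabla U$, we obtain

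$$V_k^T(\mathbb R^n\setminus\mathscr W_h)\geqslant2h/\epsilon(k)^2$$

for every $T$. So the open set $\mathbb R^n\setminus\mathscr W_h$ is inaccessible. Letting $h\downarrow\kappa/2$ gives $K=\mathscr W_{\kappa/2}$, which is compact.

Conversely, suppose that $K$ is a compact subset of $\mathscr B$. By (7·1), $\kappa<\infty$ and $\mathscr W_{\kappa/2}$ has a compact neighbourhood $C\subset\mathscr B$. Choose $h$ with $\kappa/2<h<\min_{\partial C}U$. The orbit of any point of $\mathscr B\setminus C$ crosses $\partial C$, so $U>h$ on $\mathscr B\setminus C$. Hence $\mathscr W_h=\{y\in C:U(y)\leqslant h\}$ is compact, and $\Delta\geqslant h>\kappa/2$.

(b) For fixed $T$ and large $k$, the interval $[k,k+T)$ contains at most one pulse, and each late pulse lies in $T$ such intervals. A control path stays at $0$ before the pulse and follows the flow after it. Put $w:=\operatorname{dist}(0,\mathbb R^n\setminus\mathscr B)$.

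Moving linearly from $0$ to $x$ during the $j$th pulse costs at most

$$(|x|+O(\ell_j))^2\,\frac{\log j}{2\kappa}.$$

So if $|x|<\sqrt{2\kappa}$, then $x$ and its forward orbit lie in $K$. If $\sqrt{2\kappa}\geqslant w$, the closed set $K$ therefore contains a point outside $\mathscr B$.

Now suppose that $\sqrt{2\kappa}<R_1<w$, and let $O_R$ be the forward orbit of $\{|y|\leqslant R\}$. By uniform attraction there is a single $S$ such that

$$O_R=\{\pi_t(y):|y|\leqslant R,\ 0\leqslant t\leqslant S\}\qquad(\sqrt{2\kappa}\leqslant R\leqslant R_1).$$

These are compact subsets of $\mathscr B$, and they decrease to $O_{\sqrt{2\kappa}}$ as $R\downarrow\sqrt{2\kappa}$. Since $K$ is closed, the previous paragraph gives $O_{\sqrt{2\kappa}}\subset K$.

A path which leaves $O_R$ must reach $\{|y|=R\}$ during a pulse. By the Cauchy–Schwarz inequality, this costs at least $(R-O(\ell_j))^2\log j/(2\kappa)$ for the $j$th pulse, when $j$ is large. The complement of $O_R$ is therefore inaccessible when $\sqrt{2\kappa}<R\leqslant R_1$, and $K=O_{\sqrt{2\kappa}}$. ∎

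## 8. *Some concluding remarks*

Section 3 uses the schedule only through the bounds $\int_k^{k+1}\|\sigma\|^2\leqslant\theta_k$. The 'if' part of Theorem 1 and Theorem 2(a) therefore hold for any progressively measurable $\sigma$, in particular one depending on $Y$, provided that it obeys such deterministic bounds and $c^*$ is computed from them. The proofs of the 'only if' part and of Theorem 3 rely on the noise being Gaussian, and we make no claim about them for state-dependent noise.

Condition (iv) was used only in Lemma 8, so the inclusion $K\subset\Lambda$ for trapped solutions holds under (iii) alone. When $K$ is not a compact subset of $\mathscr B$, Theorem 3 shows that $Y$ cannot remain in any compact part of the basin, but it does not describe where the process goes afterwards.
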